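# Fair k-Centers in Euclidean Space: Factor 3 in Less Than nk Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair k-centers problem asks for a summary of $n$ data points by $k$ of them, with a prescribed number taken from each of $m$ demographic groups. Jones, Nguyen and Nguyen gave a 3-approximation that runs in $O(nk)$ time, which becomes $O(ndk)$ for points in $\mathbb{R}^d$. Known methods for avoiding the factor $nk$ in high dimension lose accuracy. This paper shows that no loss is needed. For any dimension and any number of groups, we give a randomized 3-approximation that meets every quota exactly and runs in $\tilde O(ndk^{4/5})$ time. We also obtain the bounds $\tilde O(dn^{8/5+\epsilon})$ and $\tilde O(nd\min\{m,\sqrt k\}+dk^{O(1)})$. The last is nearly linear in the input size when there are few groups and $k$ is at most a small power of $n$. Without fairness constraints, we obtain a truly subquadratic algorithm with factor exactly 2.

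## 1. Introduction

A small sample that is meant to stand for a large data set can misrepresent the people in it. Kleindessner et al. (2019) proposed to prevent this with quotas: the summary must contain a given number of items from each demographic group, and subject to this it should leave no item far from a representative. This is the fair k-centers problem.

Jones et al. (2020) gave a 3-approximation for this problem in $O(nk)$ time. In a general metric, both parts of their theorem meet a barrier. Any factor below 3 is NP-hard (Thejaswi, 2026), and even estimating the optimal cost without quotas takes $\Omega(nk)$ distance queries (Bateni et al., 2023).

The data to be summarized, however, often consists of feature vectors under the Euclidean distance, as it does in the experiments of Jones et al. One can then replace distance scans by approximate near neighbor search. Done directly, this passes the error of the search on to the clustering, and the saving in the exponent disappears as the factor approaches 3. To our knowledge, no 3-approximation polynomially faster than $nk$ was known in high dimension.

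In this paper we use near neighbor search with a fixed constant error and still obtain the factor 3. The results are as follows.

| Problem | Factor | Time | Reference |
|---|---|---|---|
| fair | 3 | $O(ndk)$ | Jones et al. (2020) |
| fair | 3 | $\tilde O(ndk^{4/5})$ | Theorem 5.8 |
| fair | 3 | $\tilde O(dn^{8/5+\epsilon})$ | Theorem 5.9 |
| fair | 3 | $\tilde O(nd\min\{m,\sqrt k\}+dk^{O(1)})$ | Theorems 5.8 and 5.10 |
| unfair | 2 | $O(ndk)$ | Gonzalez (1985) |
| unfair | 2 | $\tilde O(dn^{8/5+\epsilon})$ | Theorem 4.5 |

The main idea is geometric. The algorithm of Jones et al. picks well-separated points and shifts each to a nearby member of a suitable group. An approximate search may attach a data point to a picked point that is slightly too far away. In Euclidean space this does harm only if the data point lies in a small region opposite the shift. Random sampling ensures that such regions contain few points that still need attention. A theorem on online matching ensures that few different shifts are ever used. The harmful cases are therefore rare enough to resolve exactly.

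## 2. The Problem

The input is a multiset $S$ of $n$ points in $\{0,\dots,U\}^d$, a partition of $S$ into groups $S_1,\dots,S_m$, and quotas $0\le k_f\le |S_f|$ with sum $k\ge1$. A set $C\subseteq S$ is *fair* if $|C\cap S_f|=k_f$ for every $f$. Its *cost* is
$$\max_{x\in S}\min_{z\in C}\|x-z\|,$$
where the norm is Euclidean. We write $r^*$ for the least cost of a fair set. The unfair problem is the case $m=1$. By merging the groups with quota zero, we may assume $m\le k+1$.

Arithmetic has unit cost. Put $N=2ndU$. The notation $\tilde O$ hides factors polylogarithmic in $N$. "With high probability" means with probability $1-N^{-\kappa}$ for any desired constant $\kappa$. Our algorithms always return a fair set, and their approximation guarantees hold with high probability. A run that exceeds its time bound is stopped and returns an arbitrary fair set, so it suffices to prove the time bounds with high probability too.

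A *test* at radius $r$ either returns a fair set of cost at most $3r$ or rejects. It may reject only if $r<r^*$.

**Lemma 2.1.** *A fair set of cost at most $3r^*$ can be found with $O(\log N)$ tests. The same holds with 2 in place of 3, both here and in the definition of a test.*

*Proof.* Squared distances are integers in $[0,dU^2]$. First test $r=1/4$. If a set is returned, its cost is below 1 and hence 0. Otherwise $r^*>0$.

Now maintain integers $i<j$ such that $i<(r^*)^2$ and a fair set of cost at most $3\sqrt j$ is known. Start with $i=0$ and $j=dU^2$. A test at $r^2=\lfloor (i+j)/2\rfloor$ replaces one endpoint by $r^2$. When $j=i+1$, we have $j\le (r^*)^2$. □

From now on we describe a single test, and we scale distances so that $r=1$.

For $a\in S$, let the *ball* $B(a)$ be the set of points of $S$ within distance 1 of $a$. A *packing* is a subset of $S$ whose members, called *heads*, have disjoint balls. In particular, points at pairwise distance more than 2 form a packing. We call such heads *separated*.

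For each head $a$ and each group $f$ meeting $B(a)$, fix a *representative* $z(a,f)\in B(a)\cap S_f$. An *assignment* gives every head a group that meets its ball, and uses each group $f$ at most $k_f$ times. This is the fair shift of Jones et al. (2020). Since the balls are disjoint, the bipartite graph of heads and the groups they meet has at most $n$ edges. The next lemma is the argument of Chen et al. (2016) and Jones et al. (2020).

**Lemma 2.2.** *If $r^*\le1$, every packing has an assignment, and so has at most $k$ heads. The representatives chosen by any assignment extend in $O(n)$ time to a fair set. Every point within 2 of a head is within 3 of this set.*

*Proof.* If $r^*\le 1$, each ball contains an optimal center, and these centers are distinct. Their groups form an assignment. For the second claim, fill the unused quotas arbitrarily. The third claim is the triangle inequality. □

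Accordingly, each of our tests rejects as soon as it has found $k+1$ heads.

## 3. Related Works

Chen et al. (2016) gave a 3-approximation under any matroid constraint. Kleindessner et al. (2019) obtained a running time linear in $n$ with a factor exponential in $m$. The closest work to ours is Jones et al. (2020), whose matching formulation we keep. It was extended to lower and upper quotas by Nguyen et al. (2022) and to the supplier problem by Gadekar et al. (2024), and both extensions retain the term $nk$. Ceccarello et al. (2024) use coresets to get the factor $3+\epsilon$, with a cost exponential in the doubling dimension. Lin et al. (2026) go below 3 in Euclidean space with a fixed-parameter algorithm.

Faster algorithms in high dimension have mainly been studied without quotas. Eppstein et al. (2020) trade accuracy for time using locality-sensitive hashing. The approximate nets of Avarikioti et al. (2017) give the factor $2+\epsilon$ in $\tilde O(dn^{2-\Theta(\sqrt\epsilon)})$ time. Up to factors polynomial in $d$, Filtser et al. (2025) obtain the factor $O(\alpha)$ in $\tilde O(nk^{1/\alpha^2})$ time, and a constant factor in nearly linear time when $k\le n^{1-\Omega(1)}$. Kowaluk et al. (2025) obtain $2+\epsilon$ in $O(n(d+k)\log n/\epsilon^2)$ time. Each of these gives up part of Gonzalez's factor 2, whereas we keep the factors 2 and 3 exactly.

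We use three published results as black boxes: the near neighbor structures of Andoni and Razenshteyn (2015) and of Har-Peled et al. (2012), and the bound of Bernstein et al. (2018) on reassignments in online matching. Several other ingredients are also known, and we prove the versions we need:

- Lemma 4.1 is the sparsification property of the random greedy independent set (Blelloch et al., 2012; Ahn et al., 2015).
- Lemma 4.2 is a classical packing bound (Rankin, 1955). Nagarajan et al. (2020) used a bound of this kind to improve the factor for Euclidean k-supplier.
- Lemma 4.4 uses dyadic decomposition in the manner of Bentley and Saxe (1980).
- Detecting conflicts through common neighbors, as in Algorithm 1, goes back to Hochbaum and Shmoys (1986).

## 4. A Subquadratic 2-Approximation for Unfair k-Centers

We begin with the unfair problem, which introduces the tools needed for the fair one.

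The procedure $\mathrm{Sample}(s)$ draws $s$ points of $S$ independently and uniformly. Each draw becomes a head if it is farther than 2 from all current heads. Let $L_t$ be the set of points farther than 2 from all heads chosen in the first $t$ draws. Call a set $X\subseteq S$ *$\Delta$-sparse* if each point of $X$ has at most $\Delta$ points of $X$, itself included, within distance 2.

**Lemma 4.1.** *Let $s\le n^2$. With high probability, $L_t$ is $\Delta_t$-sparse for all $1\le t\le s$, where $\Delta_t=\Theta((n/t)\log N)$.*

*Proof.* Fix $x$ and $t$. Call $x$ crowded at time $i$ if $x\in L_i$ and more than $\Delta_t$ points of $L_i$ lie within 2 of $x$. The sets $L_i$ decrease, so a point crowded at time $t$ was crowded at all earlier times. Whenever $x$ is crowded, the next draw is one of these nearby points with probability at least $\Delta_t/n$. Such a draw becomes a head and removes $x$. Hence $x$ is crowded at time $t$ with probability at most $e^{-t\Delta_t/n}$. Take a union bound over $x$ and $t$. □

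**Lemma 4.2.** *A Euclidean ball of radius $b<\sqrt2$ contains at most $2/(2-b^2)$ points at pairwise distance more than 2. It contains at most $2\Delta/(2-b^2)$ points of a $\Delta$-sparse set.*

*Proof.* Center the ball at the origin. For points $y_1,\dots,y_q$ in it at pairwise distance more than 2,
$$2q(q-1)\le\sum_{i<j}\|y_i-y_j\|^2=q\sum_i\|y_i\|^2-\Big\|\sum_i y_i\Big\|^2\le q^2b^2 .$$
This gives the first claim. For the second, take a maximal subset at pairwise distance more than 2 among the points of the sparse set in the ball. Each of those points is within 2 of a member of the subset, and each member accounts for at most $\Delta$ of them. □

A *$(u,v)$-index* for a point set $X$ answers a query $q$ either with a point of $X$ within $v$ of $q$ or with nothing. It must return a point if $X$ has one within $u$ of $q$. We use the following known theorem.

**Theorem 4.3.** *Fix $c=v/u>1$. For $\ell$ points in $\mathbb{R}^d$ there is a randomized $(u,v)$-index with query time $\tilde O(d\ell^\rho)$ and construction time $\tilde O(d\ell^\beta)$ that answers any fixed query correctly with constant probability, in each of these cases:*

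1. *$\rho$ is any constant with $1/(2c^2-1)<\rho<1$, and $\beta=1+\rho$ (Andoni and Razenshteyn, 2015, Theorem 1.1).*
2. *$\rho=0$, and $\beta\ge1$ is a constant depending on $c$ (Har-Peled et al., 2012).*

We take $O(\log N)$ independent copies, cut off slow runs, and verify the distance of every answer. All our queries are points of $S$, and each index uses fresh random bits. By a union bound, with high probability every index is correct on all $n$ possible queries. We assume this event from now on, so queries may be chosen adaptively.

An index reports one near point. The next lemma lets a query ask for more, even as the indexed set grows. We call the resulting structure a *$(u,v)$-stream*.

**Lemma 4.4.** *Let $X$ be a sequence of at most $\ell$ points that grows by appending. With $\tilde O(d\ell^\beta)$ total construction time, we can support calls $\mathrm{Next}(q)$, for $q\in S$, with the following properties.*

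- *A call returns either "none" or a point of $X$ within $v$ of $q$ that has not been returned to $q$ before.*
- *It returns "none" only if every current point of $X$ within $u$ of $q$ has been returned to $q$.*
- *If at most $P$ points make at most $Q$ calls in total, and no point calls again after receiving "none", then the calls take $\tilde O(d\,Q^{1-\rho}(P\ell)^\rho)$ time.*

*Proof.* Build an index for each dyadic interval of positions as soon as that interval is full. Intervals of length $j$ cost $\tilde O(d(\ell/j)j^\beta)\le\tilde O(d\ell^\beta)$ in total.

Each $q$ keeps a stack of intervals, a counter $p$ that starts at 0, and the set of points already returned to it. A call repeats the following two steps.

1. If the stack is empty and $p=|X|$, return "none". If the stack is empty and $p<|X|$, *refill* it: partition the positions $p+1,\dots,|X|$ into dyadic intervals, at most two of each length, push them, and set $p=|X|$.
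2. Pop an interval and query its index. If a point is found, call the interval *successful*, push its two halves unless it has length 1, and return the point if it is new to $q$.

Every popped interval containing a point within $u$ of $q$ is successful. So the singleton interval of each such point is queried before "none" is returned. This proves the first two properties.

Suppose $q$ makes $\tau\le\ell+1$ calls. No interval is pushed twice. Successful intervals of the same length are disjoint, so their answers are distinct. All these answers have been returned to $q$, so there are at most $\tau$ successful intervals of each length. Each call refills at most once. Therefore at most $\min\{4\tau,\ell/j\}$ intervals of length $j$ are queried. Since
$$\min\{4\tau,\ell/j\}\,j^\rho\le(4\tau)^{1-\rho}\ell^\rho ,$$
the calls of $q$ take $\tilde O(d\tau^{1-\rho}\ell^\rho)$ time. Sum over $q$, using the concavity of $\tau^{1-\rho}$. □

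Algorithm 1 combines these tools. After the sampling step, it never has to decide whether a point is within 2 of some head. It only decides whether two balls share a point of $S$.

> **Algorithm 1.** A packing that covers $S$ within distance 2
>
> 1. Run $\mathrm{Sample}(s)$ with $s=\lceil n^{3/5}\rceil$. Compare every point with every head to find $L=L_s$ and the balls of these heads.
> 2. Build a $(1,c)$-stream on $L$, where the constant $c<\sqrt2$ is large enough to allow $\rho=1/3+\epsilon$. Every $y\in S$ calls Next until it receives "none". Keep the pairs at distance at most 1. This gives $B(x)$ for every $x\in L$.
> 3. Go through $L$, making $x$ a head if $B(x)$ is disjoint from the balls of all current heads.

**Theorem 4.5.** *For every fixed $\epsilon>0$, with high probability Algorithm 1 takes $\tilde O(dn^{8/5+\epsilon})$ time and either rejects correctly or finds a packing, with its balls, such that every point is within 2 of a head. Consequently, unfair Euclidean k-centers has a randomized 2-approximation with this running time.*

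*Proof.* We may assume $\epsilon<1/2$. The heads form a packing by construction. A point outside $L$ is within 2 of a sampled head. If $x\in L$ is not a head, then $B(x)$ meets the ball of a head, so $x$ is within 2 of that head.

Step 1 takes $O(nsd)$ time. By Lemmas 4.1 and 4.2, each $y$ makes $O(\Delta_s)=\tilde O(n^{2/5})$ calls in step 2. By Lemma 4.4, that step takes
$$\tilde O\big(dn^{1+\rho}+d\,(n^{7/5})^{1-\rho}n^{2\rho}\big)\le\tilde O(dn^{8/5+\epsilon})$$
time. If we mark the points of the chosen balls, step 3 is linear in $n+\sum_{x\in L}|B(x)|=\tilde O(n^{7/5})$.

For $m=1$, extend the heads to $k$ centers and apply Lemma 2.1. □

## 5. The Faster 3-Approximation for Fairness

Algorithm 1 beats $nk$ only when $k$ is large. To gain a power of $k$ in general, we drop the requirement that every point be within 2 of a head. It is enough for a point to be within 3 of a center that is actually returned.

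Each head $a$ now has a *position* $z(a)$. Until $a$ is assigned, its position is $a$ itself. While it is assigned to group $f$, its position is $z(a,f)$. Thus $\|a-z(a)\|\le1$ at all times. We say that $a$ *serves* $x$ if $\|x-z(a)\|\le3$.

A point is *settled* once the algorithm has found a head within 2 of it. That head serves it from every possible position. An unsettled point can lose the service of a head when the assignment changes, so it keeps a list of many heads.

### 5.1. The Outline: Approximation Analysis

Put $R=\sqrt{4.7}$, and let $\rho,\beta$ be exponents from Theorem 4.3 for $(2,R)$-indexes. Here $1/(2c^2-1)=20/27<3/4$. So we may take $(\rho,\beta)=(3/4,\,7/4)$, or $\rho=0$ with $\beta$ an absolute constant. Define
$$\gamma=\frac1{2-\rho},\qquad s=\lceil k^\gamma\rceil,\qquad T=\lceil k^{1-\gamma}\rceil .$$

> **Algorithm 2.** A test for fair k-centers
>
> 1. Run $\mathrm{Sample}(s)$. Compare every point with every head, and settle the points outside $L=L_s$. Give each $x\in L$ an empty list $W(x)$. Maintain a $(2,R)$-stream on the sequence of all heads.
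> 2. **Cover.** For each unsettled $x$ in turn:
>    - (a) Except in the first round, *audit* $W(x)$ by drawing $\Theta(\log N)$ entries independently and uniformly. If at least half of them serve $x$, the audit passes, and we move to the next point.
>    - (b) Discard the entries of $W(x)$ that do not serve $x$.
>    - (c) While $x$ is unsettled and $|W(x)|<4T$, call $\mathrm{Next}(x)$. If the answer is "none", make $x$ a head and settle it. If it is a head within 2 of $x$, settle $x$. Otherwise add the returned head to $W(x)$ if it serves $x$, and discard it if it does not.
> 3. **Match.** For each unassigned head in turn, compute its ball and extend the assignment along a shortest augmenting path. Reject if there is no such path. Update the positions.
> 4. If at least $T$ heads changed position in step 3, start a new round at step 2. Otherwise extend the positions to a fair set and return it.

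Every round except the last assigns a new head, so there are at most $k+1$ rounds. Every audited list has exactly $4T$ distinct entries. By Hoeffding's inequality and a union bound, with high probability every audit passes when at least $3T$ entries serve the point, and fails when fewer than $T$ do. We assume this event and the event of Lemma 4.1.

**Lemma 5.1.** *The heads are always separated. At the end of each Cover step, every unsettled point is served by at least $T$ heads.*

*Proof.* The sampled heads are separated. A later point $x$ becomes a head only on receiving "none". By then every current head within 2 of $x$ has been returned to it. Any such head would have settled $x$, so there is none.

Positions do not change during a Cover step. A point that remains unsettled has either passed its audit or filled its list with $4T$ heads that serve it. □

**Lemma 5.2.** *Algorithm 2 rejects only if $r^*>1$. Otherwise it returns a fair set of cost at most 3.*

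*Proof.* If a head has no augmenting path, then the packing formed by it and the assigned heads has no assignment. So both kinds of rejection are justified by Lemma 2.2.

Suppose a set is returned. It covers the settled points within 3 by Lemma 2.2. An unsettled point was served by at least $T$ heads at the end of the last Cover step. Fewer than $T$ heads have moved since then, so one of them still serves it. □

Together with Lemma 2.1, this proves:

**Theorem 5.3.** *With high probability, $O(\log N)$ runs of Algorithm 2 give a 3-approximation for fair k-centers.*

### 5.2. The Details: Runtime Analysis

The main danger is that a point could discard a large fraction of all heads. The next lemma confines the points that discard a given head to a ball of radius less than $\sqrt2$. For points $a$ and $z$, define
$$w(a,z)=a+1.65\,(a-z).$$

**Lemma 5.4.** *If $\|a-z\|\le1$, $\|x-a\|\le R$ and $\|x-z\|>3$, then $\|x-w(a,z)\|^2<1.98$.*

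*Proof.* Put $y=x-a$, $e=a-z$ and $\theta=1.65$. Then $x-z=y+e$ and $x-w(a,z)=y-\theta e$. Expanding the squares gives
$$\|y-\theta e\|^2=(1+\theta)\|y\|^2+\theta(1+\theta)\|e\|^2-\theta\|y+e\|^2 .$$
The right side is less than $2.65\cdot4.7+1.65\cdot2.65-1.65\cdot9=1.9775$. □

Each position of each head gives one such ball, so we must bound the number of positions used. We rely on Theorem 3 of Bernstein et al. (2018): if $h$ clients arrive one at a time at servers with fixed capacities, and each is inserted along a shortest augmenting path with ties broken arbitrarily, then there are $O(h\log^2h)$ reassignments in total. They also give a fast implementation for unit capacities. Splitting our groups into unit servers could create too many edges, so we include an implementation with capacities, using standard distance labels (Ahuja and Orlin, 1991).

**Lemma 5.5.** *Suppose that at most $k$ heads of a packing arrive one at a time with their balls. Each is assigned along a shortest augmenting path, and we stop at the first failure. The paths have total length $K=\tilde O(k)$ and can be found in $\tilde O(n\sqrt k)$ total time.*

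*Proof.* A path that reassigns $j$ heads has length $2j+1$, so the bound on $K$ is the cited theorem.

The residual graph has an arc from each head to each adjacent group other than its own, and an arc from each group to each head assigned to it. A group is *free* if its quota is not filled. Let $\delta(v)$ be the distance from $v$ to the free groups. A new head has no incoming arcs. An augmentation creates no free group, and reverses only arcs along which $\delta$ drops by one. So $\delta(v)$ never decreases.

Put $\Lambda=\lceil\sqrt k\rceil$. Give each vertex a label $\lambda(v)\in\{0,\dots,\Lambda\}$, initially 0. We maintain that $\lambda=0$ on free groups and that $\lambda(v)\le\lambda(v')+1$ on every arc $v\to v'$. These conditions imply $\lambda\le\delta$. Call an arc *tight* if equality holds.

From a new head $a$, walk along tight arcs. At a vertex that is not a free group and has no tight outgoing arc, raise its label by one and, unless it is $a$, step back. The walk stops in one of two ways.

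- It reaches a free group. The path has length $\lambda(a)\le\delta(a)$, so it is shortest, and we augment. The reversed arcs satisfy the label condition and are not tight.
- The label of $a$ reaches $\Lambda$. We find a shortest path, or detect failure, by breadth-first search. After augmenting, a second search resets $\lambda$ to $\min\{\delta,\Lambda\}$. This preserves the conditions and lowers no label.

In the second case $\delta(a)\ge\Lambda$, so that case occurs at most $K/\Lambda+1$ times, at cost $O(n)$ each.

An arc leaving $v$ that is not tight cannot become tight until $\lambda(v)$ rises. With a pointer into its edge list, each vertex therefore scans the list once per label value and once per reset. Every forward step is charged to a later label increase or to an edge of an augmenting path. The total time is $O(n\Lambda+n(K/\Lambda+1)+K)=\tilde O(n\sqrt k)$. □

The Match step also needs the exact ball of each head, and it cannot afford to scan $S$ for each one.

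**Lemma 5.6.** *The balls of at most $k$ separated heads, arriving one at a time, can be computed in $\tilde O(nd\sqrt k)$ total time.*

*Proof.* Split $S$ into $\lceil n/k\rceil$ blocks of at most $k$ points. Build a $(1,1.3)$-stream on each block, with query exponent $1/2$ and construction exponent $3/2$. This is allowed because $1/(2\cdot1.3^2-1)<1/2$. Each head exhausts every stream and keeps the points within distance 1.

By Lemma 4.2, a point is within 1.3 of at most six heads. So each block receives at most $7k$ calls from at most $k$ heads. By Lemma 4.4, a block costs $\tilde O(dk^{3/2})$, including construction. □

**Lemma 5.7.** *Over all Cover steps, there are $\tilde O(nT)$ discards and $\tilde O(nT)$ calls to Next.*

*Proof.* A head is returned to $x$ at most once, so $x$ discards it at most once. When $x$ discards $a$, we have $x\in L$, $\|x-a\|\le R$ and $\|x-z(a)\|>3$. By Lemmas 5.4 and 4.2, at most $100\Delta_s$ points satisfy these conditions for a given head and position. By Lemma 5.5, at most $k+K$ pairs of a head and a position ever occur. So the number of discards is at most
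$$100\Delta_s(k+K)=\tilde O(nk/s)=\tilde O(nT).$$

Every call by $x$ settles $x$, or returns a head that is eventually discarded, or returns one of the at most $4T$ heads in the final list $W(x)$. This bounds the number of calls. □

We can now prove the main result.

**Theorem 5.8.** *For any dimension and any number of groups, Euclidean fair k-centers has a randomized 3-approximation that runs in time $\tilde O(ndk^{4/5})$. It also has one that runs in time $\tilde O(nd\sqrt k+dk^{O(1)})$.*

*Proof.* By Theorem 5.3, it remains to bound one run of Algorithm 2. Note that $\gamma\ge1/2$.

- The comparisons in step 1 take $O(nsd)=O(ndk^\gamma)$ time.
- In every round except the last, at least $T$ heads lie on augmenting paths. So there are at most $K/T+1=\tilde O(k^\gamma)$ rounds, and the audits take $\tilde O(ndk^\gamma)$ time.
- After a failed audit, step 2(b) reads $4T$ entries and discards more than $T$ of them. By Lemma 5.7, this work and the distance computations in step 2(c) take $\tilde O(ndT)\le\tilde O(ndk^\gamma)$ time.
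- Building the stream takes $\tilde O(dk^\beta)$ time. By Lemmas 4.4 and 5.7, the calls take $\tilde O(d(nT)^{1-\rho}(nk)^\rho)$ time. This is $\tilde O(ndk^\gamma)$, because $(1-\gamma)(1-\rho)+\rho=\gamma$.
- The Match steps take $\tilde O(nd\sqrt k)$ time by Lemmas 5.5 and 5.6.

The total is $\tilde O(ndk^\gamma+dk^\beta)$. For $\rho=3/4$ we have $\gamma=4/5$ and $k^\beta=k^{7/4}\le nk^{3/4}$. For $\rho=0$ we have $\gamma=1/2$. □

### 5.3. Many Centers or Few Groups

When $k$ is polynomially larger than $n^{3/4}$, Algorithm 1 gives a better bound.

**Theorem 5.9.** *For every fixed $\epsilon>0$, Euclidean fair k-centers has a randomized 3-approximation that runs in time $\tilde O(dn^{8/5+\epsilon})$.*

*Proof.* Run Algorithm 1. Use Lemma 5.5 to find an assignment for its packing in $\tilde O(n^{3/2})$ time, and reject if there is none. By Theorem 4.5 and Lemma 2.2 this is a test, so Lemma 2.1 applies. □

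When $m$ is small, a head has few representatives. We can then check a point against all of them before any assignment is chosen, and no rounds are needed. All indexes in Algorithm 3 have $\rho=0$.

> **Algorithm 3.** A test for few groups
>
> 1. Run $\mathrm{Sample}(k^2)$. Let $a_1,a_2,\dots$ be the heads in order of selection. Build a $(2,R)$-stream on each nonempty level $A_j=\{a_i:2^j\le i<2^{j+1}\}$.
> 2. Compute the balls by letting every point exhaust a $(1,1.3)$-stream on the heads. Fix the representatives. For each head $a$, build a $(\sqrt{1.98},\sqrt{1.99})$-index $I_a$ on the at most $m$ points $w(a,z(a,f))$.
> 3. Each $x\in S$ exhausts the streams of $A_0,A_1,\dots$ in order. It stops early and is declared *safe* as soon as it receives a head $a$ such that $\|x-a\|\le2$ or $I_a$ returns nothing on $x$.
> 4. Reject if more than $k\Delta_{k^2}$ points are unsafe. Otherwise go through the unsafe points, making each a head if it is farther than 2 from all current heads. Compute the balls and representatives of the new heads as in step 2.
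> 5. Find an assignment and return its extension to a fair set. Reject if there is no assignment.

**Theorem 5.10.** *Euclidean fair k-centers has a randomized 3-approximation that runs in time $\tilde O(ndm+dk^{O(1)})$.*

*Proof.* We first show that Algorithm 3 is a test. Suppose $x$ is declared safe at head $a$. If $\|x-a\|\le2$, every representative of $a$ is within 3 of $x$. Otherwise $\|x-a\|\le R$, and $x$ is farther than $\sqrt{1.98}$ from every point $w(a,z(a,f))$. Lemma 5.4 then gives the same conclusion. After step 4, each unsafe point is within 2 of a head. So any returned set has cost at most 3.

An unsafe point is farther than 2 from all sampled heads, so it lies in $L_{k^2}$. If $r^*\le1$, this set is covered by $k$ balls of radius 1, and by Lemma 4.1 each contains at most $\Delta_{k^2}$ of its points. This justifies the rejection in step 4. The heads are separated, so Lemma 2.2 justifies the other rejections.

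We now bound the time. Sampling, building the indexes and finding the assignment take $\tilde O(dk^{O(1)})$ time, since the assignment graph has at most $km$ edges. Computing the balls takes $O(1)$ calls per point, by Lemma 4.2. Step 4 compares $\tilde O(n/k)$ points with at most $k$ heads each. So it remains to count the calls in step 3, each of which costs $\tilde O(d)$.

A point receives "none" $O(\log 2k)$ times and is declared safe at most once. Consider any other call, in which $x$ receives $a\in A_j$ and continues. Then $x$ is within $\sqrt{1.99}$ of one of the at most $m$ points stored in $I_a$. Also, $x$ has exhausted the earlier levels, so it is farther than 2 from $a_1,\dots,a_{2^j-1}$. These include all heads from the first $2^j-1$ draws, so $x\in L_{2^j-1}$.

For $j\ge1$, Lemmas 4.1 and 4.2 show that there are at most $200m\Delta_{2^j-1}=\tilde O(mn/2^j)$ such points $x$ for each $a$. For $j=0$ there are at most $n$. Since $|A_j|\le2^j$, the total over all levels is $\tilde O(mn)$. Lemma 2.1 completes the proof. □

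## 6. Conclusion

In Euclidean space of any dimension, fair k-centers can be approximated within a factor of 3, with exact quotas and any number of groups, in $\tilde O(ndk^{4/5})$ time. With polylogarithmically many groups and $k$ at most a small fixed power of $n$, the time is within polylogarithmic factors of the time to read the input.

The improvement is asymptotic, and we report no experiments. Unlike the algorithm of Jones et al. (2020), ours are randomized, need Euclidean coordinates, and depend polylogarithmically on the coordinate range. The exponent in the term $k^{O(1)}$ is a large constant that we have not optimized.

Two questions remain open. The first is whether the factor 3 can be obtained in $\tilde O(nd+dk^{O(1)})$ time for every $m$. The second is whether the factor 2 for the unfair problem can be obtained in $\tilde O(ndk^{1-\Omega(1)})$ time for every $k$.
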